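# Efficient Estimation of a Density at a Point under an Unknown Self-Similar Prior

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $X_1,\dots,X_n$ be independent real observations with a common unknown density $f$. We wish to estimate $f$ at one point, taken to be the origin. Weiss and Wolfowitz [1] judged an estimator by its probability of falling within a small distance of the true value. Their estimator does not involve the smoothness constants, and they compared it with regular competitors confined to the observations in a prescribed shrinking interval. They asked that this confinement be removed. They also observed that they had not made full use of the observations farther out, from which they estimated one coefficient of the bias.

In their main case $f$ is, near the origin, a linear function plus a multiple of $x^2$ plus a remainder of smaller order. The quadratic term looks the same at every magnification, and this is why a wide interval gives information about a narrow one. We replace it by a random function whose *law* is the same at every magnification. The statistician knows neither this law nor its order.

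We prove that, under a mild moment condition, this ignorance costs nothing in the limit. One estimator attains the greatest possible coverage probability for every such law, and the competitors are not restricted in any way. If the random term is not a polynomial, the posterior distribution itself can be recovered without knowing the prior. Probabilities are averaged over the random term, and the bound on competitors is proved for a least favorable remainder.

Let $g$ be a random, measurable, locally bounded function on the line, with law $\mu$. Put $G(x)=\int_0^x g$. We use the following conditions.

**Condition A.** There is an $s>0$, the *order*, such that $b^{-s}g(b\,\cdot)$ has law $\mu$ for every $b>0$.

**Condition B.** The essential supremum of $|g|$ on $[-1,1]$ has a finite moment of some order $\delta>0$.

**Condition C.** With probability one, $G$ is not a polynomial on $[-1,1]$.

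Examples are fractional Brownian motions, their repeated integrals, and strictly stable Lévy processes with index in $(0,2)$ and no drift. No normality, continuity, mixing or ergodicity is assumed. Condition A is natural because, at almost every point where a random process has an essentially unique local limit, that limit is self-similar [2].

Put $\alpha=1/(2s+1)$ and $\gamma=s\alpha$, and let $d$ be the largest integer less than $s$. Let $p$ be a polynomial of degree at most $d$ with $\theta=p(0)>0$. The class $W(\mu,p)$ consists of all random densities $f$, defined jointly with $g$, such that for some $a>0$, with probability one,

$$\int_0^x (f-p-g)=O(|x|^{1+s+a})\qquad(x\to0).\tag{1.1}$$

Nothing is assumed away from the origin. By A, B and the Borel–Cantelli lemma, with probability one,

$$\operatorname*{ess\,sup}_{|x|\le 2^{-j}}|g(x)|=O(2^{-js}j^{2/\delta}).\tag{1.2}$$

Hence $\theta$ is the derivative of the distribution function at the origin. It is the quantity to be estimated.

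We now describe the bound. Let $\mathcal P$ be the space of polynomials of degree at most $d+1$ which vanish at $0$. For a function $y$, let $Ly$ be the member of $\mathcal P$ which agrees with $y$ at $1,\dots,d+1$. Put $\ell(y)=(Ly)'(0)$ and $y^\perp=y-Ly$. Let $B$ be a two-sided Brownian motion independent of $g$, and put

$$Y=G+\sqrt\theta\,B,\qquad \zeta=-\ell(Y).$$

Let $\Lambda$ be the conditional law of $\zeta$ given $Y^\perp$, and let $\Pi_\theta$ be $\Lambda$ translated by $-\zeta$. This is the posterior distribution of $p(0)$, centered at the true value, when $p+g$ is seen in white noise of known level, $p$ has a flat prior, and $\mu$ is known. Define

$$\Gamma_\theta(r)=E\sup_x\Pi_\theta([x-r,x+r]).\tag{1.3}$$

For a probability measure $Q$ on the line, $Q^*$ denotes its image under $z\mapsto n^\gamma(z-\theta)$.

**Theorem 1.** *There is an estimator $\varphi_n(\rho)$, depending only on the sample and a radius $\rho$, with the following property. For every $\mu$ satisfying A and B, every $p$, every $f\in W(\mu,p)$ and every $r>0$,*

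$$\liminf P\{|\varphi_n(rn^{-\gamma})-\theta|<rn^{-\gamma}\}\ge\Gamma_\theta(r-).$$

The radius is part of the loss, and so carries the value of $\gamma$. The next procedure is given no such information.

**Theorem 2.** *There is a probability measure $Q_n$, computed from the sample alone, with the following property. For every $\mu$ satisfying A, B and C, every $p$ and every $f\in W(\mu,p)$, the random measure $Q_n^*$ converges in law to $\Pi_\theta$. If $\Lambda$ has no atoms almost surely, then $Q_n((-\infty,\theta])$ is asymptotically uniform on $(0,1)$. In that case intervals between quantiles of $Q_n$ have exactly their nominal limiting coverage.*

**Theorem 3.** *Let $\mu$ satisfy A and B. Let $p$ be random and independent of $g$. Suppose that its coefficients have a density of bounded support, and that $0<a_1\le\theta\le a_1'$. There is a random density $f^0$, belonging to $W(\mu,p)$ given $p$, for which the following hold.*

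*(a) For every estimator $T_n$ and every $r>0$, with $\rho_n=rn^{-\gamma}$,*

$$\lim P\{|\varphi_n(\rho_n)-\theta|<\rho_n\}=E\,\Gamma_\theta(r)\ge\limsup P\{|T_n-\theta|\le\rho_n\}.\tag{1.4}$$

*(b) If C also holds, and $R_n$ is the true posterior distribution of $\theta$, then $\|Q_n^*-R_n^*\|\to0$ in probability, in the norm (1.5) below.*

*(c) For every $T_n$ and $r$, and for almost every realization $f$ of $f^0$,*

$$\liminf\big[P_f\{|T_n-\theta|<\rho_n\}-P_f\{|\varphi_n(\rho_n)-\theta|<\rho_n\}\big]\le0 .$$

Inequality (1.4) has the form of (2.22) of [1]. Here $T_n$ may use all the observations, need not be regular, and may depend on $s$, $\mu$ and the whole law of $f^0$.

We shall use the following conventions. All procedures may be randomized. The symbol $P$ includes the randomness of $f$, and $P_f$ is conditional on $f$. We write $t=\log n$, and $C$ denotes a constant which may change from line to line. The image of $Q$ under multiplication by $u$ is $u\cdot Q$. With $\hat Q$ the characteristic function and $\Phi$ the standard normal law, put

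$$\|Q-Q'\|^2=\tfrac12\int|\hat Q-\hat Q'|^2\,d\Phi .\tag{1.5}$$

This Hilbert distance metrizes weak convergence, is at most one, and is unchanged when both measures are translated. Translating one measure by $z$ moves it by at most $|z|$. Multiplication by factors in a compact subset of $(0,\infty)$ is uniformly equicontinuous.

## 2. The Case of White Noise

The definitions above apply to any process $Y=cG+\sqrt\theta B$ with $c>0$. We then write $\Lambda(Y)$ and $\Pi(Y)$. The characteristic function of $\Lambda$ is the conditional expectation of that of $\delta_\zeta$. Hence, if $Q$ is determined by $Y^\perp$ and by variables independent of $Y$,

$$E\|Q-\delta_\zeta\|^2=E\|Q-\Lambda\|^2+D(c,\theta),\qquad D(c,\theta)=E\|\Pi(Y)-\delta_0\|^2.\tag{2.1}$$

Interpolation at other nodes leaves the $\sigma$-field of $Y^\perp$ unchanged, and alters $\zeta$ by a function of $Y^\perp$. It therefore leaves $\Pi$ unchanged, and so

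$$\Pi\big(b^{-1/2}Y(b\,\cdot)\big)=b^{1/2}\cdot\Pi(Y),\qquad \Pi(uY)=u\cdot\Pi(Y).\tag{2.2}$$

By A it follows that $\Pi(cG+\sqrt\theta B)$ has the law of $c^\alpha\theta^\gamma\cdot\Pi_1$. In particular $D$ is continuous, and $\Gamma_\theta(r)=\Gamma_1(r\theta^{-\gamma})$.

We next describe a rule for learning $\Lambda$ from examples. Enumerate the rationals as $x_1,x_2,\dots$, and put $v(y)=(y^\perp(x_1),y^\perp(x_2),\dots)$. An *expert* is a map from sequences $v$ to probability measures, of the form

$$e(v)=\frac{\sum_m \exp(q_m(v))\,\delta_{u_m}}{\sum_m \exp(q_m(v))}.$$

Here the sums are finite, the $u_m$ are rational, and the $q_m$ are polynomials with rational coefficients in the arctangents of the coordinates of $v$. Enumerate the experts as $e_1,e_2,\dots$.

Whatever the law of $v$, every measurable map from $v$ to probability measures is a limit in probability of experts. To see this, first approximate the map by one with a fixed finite rational support and positive weights. Then approximate the logarithms of the weights, using Lusin's theorem and the Stone–Weierstrass theorem.

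Fix an integer $k$, and put $\chi_k(x)=\min\{1,k(1-|x|)_+\}$. We use two losses, both convex in $Q$ and with values in $[0,1]$:

$$\lambda(Q,z)=\|Q-\delta_z\|^2,\qquad \lambda'(Q,z)=1-\int\chi_k(x-z)\,Q(dx).$$

Given examples $(v_1,z_1),\dots,(v_k,z_k)$ and a new $v_0$, define

$$\Psi_k=\frac1k\sum_{m=0}^{k-1}\sum_{i=1}^k w_{im}\,e_i(v_0),\qquad w_{im}\propto\exp\Big(-k^{-1/2}\sum_{j=1}^m\lambda(e_i(v_j),z_j)\Big),\tag{2.3}$$

where $\sum_i w_{im}=1$. Define $\Psi_k'$ in the same way from $\lambda'$. Both rules depend on finitely many real arguments. Both are Lipschitz from the maximum norm to the total variation norm, with a constant $L_k$.

**Lemma 1.** *If $(v_j,z_j)_{j\ge0}$ is stationary, then*

$$E\lambda(\Psi_k,z_0)\le\min_{i\le k}E\lambda(e_i(v_0),z_0)+\frac{1+\log k}{\sqrt k}.$$

*The same holds for $\Psi_k'$ and $\lambda'$.*

*Proof.* We use Theorem 2.2 of [3]. For a convex loss with values in $[0,1]$, it states that the exponentially weighted average of $k$ experts, with rate $\eta$, has total loss over $k$ rounds at most that of the best expert plus $\eta^{-1}\log k+\eta k/8$.

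Apply this with $\eta=k^{-1/2}$ to the examples in the order $k-1,\dots,0$. By stationarity, the expected loss in the round preceded by $m$ examples equals $E\lambda(\sum_iw_{im}e_i(v_0),z_0)$. Average over $m$ and use convexity. ∎

## 3. The Case of Approximately Known Order

Let $F(x)=\int_0^xf$, and let $F_n(x)$ be the corresponding increment of the empirical distribution function. Let $\sigma>0$ be a trial value of the order, and put $h=n^{-1/(2\sigma+1)}$. In place of $d$, use the largest integer below $\sigma-t^{-1/2}$, or zero if that integer is negative.

Fix $k=k_n\to\infty$ so slowly that $k$, $L_k$, and the numbers $|x_i|$ for the coordinates used in (2.3) are all at most $\log t$ for large $n$. This choice is made once and for all.

Let $B_1,B_2,\dots$ be auxiliary independent Brownian motions, and let $b_j=e^{j\sqrt t}$. Define

$$y_0(x)=\sqrt{n/h}\,F_n(hx),\qquad \hat\theta=h^\sigma\ell(y_0),\tag{3.1}$$

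$$y_j(x)=b_j^{-1-\sigma}\big[y_0(b_jx)-\ell(y_0)\,b_jx\big]+\sqrt{\hat\theta_+}\,B_j(x),\qquad1\le j\le k.\tag{3.2}$$

Put $v_j=v(y_j)$ and $z_j=-\ell(y_j)$. Thus $y_j$ is a copy of the problem on an interval $b_j$ times as wide, with the noise level restored artificially. At that coarser scale $\hat\theta$ is almost exact, so the answer $z_j$ to the copy is known.

Let $\Psi$ and $\Psi'$ be the rules of Section 2 applied to these data. Our two procedures are as follows.

- $Q_n(\sigma)$ is the law of $\hat\theta+h^\sigma z$ when $z$ has law $\Psi$.
- For $n^{-1/2}<\rho<1$, choose $\sigma$ so that $h^\sigma=\rho$. Then $\varphi_n(\rho)=\hat\theta+\rho z$, with $z$ drawn from $\Psi'$. For other $\rho$ the definition is arbitrary.

In the rest of this section A and B hold, $f\in W(\mu,p)$, and $h_*=n^{-\alpha}$.

**Lemma 2.** *The sample can be constructed together with a Brownian motion $B$, independent of $(f,g)$, so that the following holds. With $Y_n(x)=h_*^{-1-s}G(h_*x)+\sqrt\theta B(x)$ and some $\varepsilon>0$,*

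$$\sup_{|x|\le\exp(t^{2/3})}\Big|\sqrt{n/h_*}\Big(F_n(h_*x)-\int_0^{h_*x}p\Big)-Y_n(x)\Big|=O_p(n^{-\varepsilon}).\tag{3.3}$$

*Proof.* Obtain the sample by the quantile transformation from uniform variables independent of $(f,g)$. By [4], the uniform empirical process can be coupled with a Brownian bridge so that their uniform distance is $O_p(n^{-1/2}\log n)$. Write the bridge as $w(u)-uw(1)$, with $w$ a two-sided Brownian motion. Let $u_0$ be the mass of $f$ to the left of $0$, and put

$$B(x)=(\theta h_*)^{-1/2}\big[w(u_0+\theta h_*x)-w(u_0)\big].$$

Given $(f,g)$, this is a Brownian motion. Uniformly on the stated range,

$$\sqrt{n/h_*}\,(F_n-F)(h_*x)=\sqrt\theta\,B\Big(\frac{F(h_*x)}{\theta h_*}\Big)+O_p\Big(h_*^{1/2}n^{o(1)}+\frac{\log n}{\sqrt{nh_*}}\Big).$$

By (1.1) and (1.2), the argument of $B$ differs from $x$ by $O_p$ of a negative power of $n$. By the modulus of continuity of $B$, it may be replaced by $x$ with an error of the same kind. Finally $\sqrt{n/h_*}=h_*^{-1-s}$, so the remainder in (1.1) contributes $O_p(h_*^an^{o(1)})$. ∎

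Now let $\sigma=\sigma_n$ be nonrandom, with $\sigma-s=O(1/t)$. Then the correct $d$ is used for large $n$, and $b=h/h_*$ stays in a compact subset of $(0,\infty)$. Put $c=b^{s+1/2}$, $b_0=1$, and $G_j(x)=(hb_j)^{-1-s}G(hb_jx)$. Then

$$Y_0(x):=b^{-1/2}Y_n(bx)=cG_0(x)+\sqrt\theta B_0(x),$$

where $B_0$ is a Brownian motion. Let $\zeta=-\ell(Y_0)$.

By Lemma 2, on the range used in (3.2), $y_0$ is the sum of $Y_0$, a member of $\mathcal P$ with derivative $h^{-\sigma}\theta$ at the origin, and an error $O_p(n^{-\varepsilon})$. Therefore

$$h^{-\sigma}(\theta-\hat\theta)=\zeta+O_p(n^{-\varepsilon}).\tag{3.4}$$

We compare the actual data with two other sets, both having $Y_0$ in place of $y_0$.

The first, $\tilde y_j$, is obtained from (3.2) by substituting $Y_0$ for $y_0$ and $\theta$ for $\hat\theta$. Adding a member of $\mathcal P$ to $Y_0$ changes none of $v(Y_0)$, $v(\tilde y_j)$, $\ell(\tilde y_j)$. Hence the resulting measure $\tilde\Psi$ is a function of $Y_0^\perp$ and $B_1,\dots,B_k$. For the same reason, the arguments of the rule for the $y_j$ and for the $\tilde y_j$ differ by $O_p$ of a negative power of $n$.

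The second is $\bar y_j=cG_j+\sqrt\theta B_j$ for $j\ge0$. It is stationary, by A. Call the resulting measures $\bar\Psi$ and $\bar\Psi'$. For $j\ge1$,

$$\tilde y_j(x)-\bar y_j(x)=c\,(b_j^{s-\sigma}-1)G_j(x)+\sqrt\theta\,b_j^{-1-\sigma}B_0(b_jx)+b_j^{-\sigma}\zeta x.\tag{3.5}$$

We bound this for $|x|\le\log t$ and $1\le j\le k$. We have $b_j^{s-\sigma}-1=O(kt^{-1/2})$. By A and B, the maximum of $|G_j(x)|$ is $O_p(k^{1/\delta}(\log t)^{1+s})$. The last two terms are $O_p(e^{-\sigma\sqrt t}(\log t)^C)$. So (3.5) is uniformly $O_p(t^{-1/2}(\log t)^C)$.

Passing from a function to the arguments of the rule multiplies errors by at most $C(\log t)^{d+1}$, and $L_k\le\log t$. Consequently, in total variation and in probability,

$$\Psi-\tilde\Psi\to0,\qquad\tilde\Psi-\bar\Psi\to0,\qquad\Psi'-\bar\Psi'\to0.\tag{3.6}$$

*Proof of Theorem 1.* If $\rho=rn^{-\gamma}$, then $\sigma-s=O(1/t)$ and $b=r^{-2}$. Thus the law of $(v_0,\zeta)$, where now $v_0=v(Y_0)$, does not depend on $n$. The function $\chi_k$ is $k$-Lipschitz and vanishes outside $(-1,1)$. By (3.4), (3.6) and Lemma 1,

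$$P\{|\varphi_n-\theta|<\rho\}\ge1-E\lambda'(\bar\Psi',\zeta)-o(1)\ge\max_{i\le k}E\int\chi_k(x-\zeta)\,e_i(v_0)(dx)-o(1).$$

As $k\to\infty$, the maximum increases to $\sup_iE\,e_i(v_0)((\zeta-1,\zeta+1))$. Experts approximate $\delta_{x(v_0)}$ for any measurable function $x(\cdot)$. By Fatou's lemma, the supremum is therefore at least $P\{|x(v_0)-\zeta|<1\}$. The supremum of this over $x(\cdot)$ is $E\sup_x\Lambda(Y_0)((x-1,x+1))$, which equals $\Gamma_\theta(r-)$ by (2.2). ∎

We turn to $Q_n(\sigma)$. Let $D_i(c)$ be the expected loss $\lambda$ of the expert $e_i$ when $Y=cG+\sqrt\theta B$. It is continuous in $c$. By (2.1) and the approximation property of experts, $\min_{i\le k}D_i(c)$ decreases to $D(c,\theta)$. By Dini's theorem the convergence is uniform on compact sets. Using (2.1), (3.6) and Lemma 1, we obtain

$$E\|\tilde\Psi-\Lambda(Y_0)\|^2=E\|\tilde\Psi-\delta_\zeta\|^2-D(c,\theta)\le\min_{i\le k}D_i(c)-D(c,\theta)+o(1)\to0 .$$

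Now $b^{1/2}\cdot Q_n(\sigma)^*$ is $\Psi$ translated by $h^{-\sigma}(\hat\theta-\theta)$. By (3.4), (3.6) and (2.2), it follows that

$$\|Q_n(\sigma)^*-\Pi(Y_n)\|\to0\quad\text{in probability}.\tag{3.7}$$

Note that $Y_n$ has the law of $Y$ and does not depend on $\sigma$.

**Remark 1.** Estimating the bias from a wider interval is the device of [1]. Replacing an unknown prior by repetitions of the problem is Robbins's idea [5], and the passage from self-similarity to stationarity is Lamperti's [6]. That the conditional law of an arbitrary stationary sequence can be learned is due to Ornstein [7]; see also [8]. The average over $m$ in (2.3) is the progressive mixture of Barron, Catoni and Yang [9]. Here the repetitions are made from one sample at one point.

**Remark 2.** Suppose that $g$ is not random. As $b\to\infty$, $\ell(B)-b^{-1}\ell(B(b\,\cdot))$ is a function of $Y^\perp$ and tends to $\ell(B)$ in probability. Hence $\Pi_\theta=\delta_0$. In particular, on the class $W_2$ of [1], where $g$ is a multiple of $x^2$, the coverage of $\varphi_n$ at radius $rn^{-2/5}$ tends to one. For the estimator of [1] with window $n^{-1/5}$ the limit is less than one. For random $g$ the bias is in general only partly predictable, and $\Gamma_\theta$ measures how far.

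## 4. The Case of Unknown Order

We now also assume C. For $\sigma=1/t,2/t,\dots$ put $u_\sigma=n^{-1/(4+4\sigma)}$. Let $\omega_n(\sigma)$ be the uniform distance on $[-u_\sigma,u_\sigma]$ from $F_n$ to the polynomials of degree at most $\sigma+2$. Let $\hat s$ be the least such $\sigma\le t$ with $\omega_n(\sigma)>n^{-1/4}$, or $1$ if there is none. Define

$$Q_n=Q_n(\hat s).$$

**Lemma 3.** $\hat s-s=O_p(1/t)$.

*Proof.* Fix a large $M$. Since $\sup|F_n-F|=O_p(n^{-1/2})$, we may replace $F_n$ by $F$. For $\sigma\le s+(M+1)/t$, the remainder in (1.1) is $o_p(n^{-1/4})$, uniformly on $[-u_\sigma,u_\sigma]$.

Suppose first that $\sigma\le s-M/t$. The terms of $\int_0^xp$ of degree greater than $\sigma+2$ are $O(u_\sigma^{\sigma+2})=O(n^{-1/4}u_s)$. All the intervals concerned lie in the one for $s-M/t$. By A, the supremum of $|G|$ on that interval is at most $n^{-1/4}e^{-M/(4+4s)}$ times a variable whose law is fixed. So, with limiting probability as near one as we please for large $M$, no such $\sigma$ is selected.

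Now let $\sigma$ be the first grid point above $s+M/t$. For large $n$,

$$\omega_n(\sigma)\ge n^{-1/4}\big(e^{M/(8+4s)}\,\xi-o_p(1)\big).$$

Here $\xi$ is distributed as the uniform distance on $[-1,1]$ from $G$ to the polynomials of degree at most $s+3$. It is positive by C. So $\hat s\le\sigma$ with limiting probability near one for large $M$. ∎

*Proof of Theorem 2.* We use Le Cam's discretization argument. At most $2M+1$ grid points lie within $M/t$ of $s$. Relation (3.7) holds along every sequence of them, with the same $Y_n$. By a union bound and Lemma 3,

$$\|Q_n^*-\Pi(Y_n)\|\to0\quad\text{in probability}.\tag{4.1}$$

This proves the first assertion. If $\Lambda$ has no atoms, the map $Q\mapsto Q((-\infty,0])$ is almost surely continuous at $\Pi_\theta$. Its value there is $\Lambda((-\infty,\zeta])$, which is uniform given $Y^\perp$. ∎

**Remark 3.** Suppose that $g$ is Gaussian and satisfies A, B and C. Then $\Lambda$ is normal with a nonrandom variance $\tau^2$, and $\Gamma_\theta(r)=2\Phi(r/\tau)-1$. By Theorem 2, the median $m_n$ of $Q_n$ satisfies

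$$n^\gamma(m_n-\theta)\to N(0,\tau^2)\quad\text{in law}.$$

So this one estimator, which is told nothing, attains the bound (1.4) for all $r$ at once. For fractional Brownian motion, with $Eg(x)^2=(2\pi)^{-1}\int|e^{i\xi x}-1|^2\kappa|\xi|^{-1-2s}d\xi$, the Wiener–Kolmogorov smoothing formula gives

$$\tau^2=\frac1{2\pi}\int\frac{\kappa\theta\,d\xi}{\kappa+\theta|\xi|^{1+2s}}=\kappa^\alpha\theta^{2\gamma}\frac{\alpha}{\sin\pi\alpha}.$$

**Remark 4.** The intervals of Theorem 2 keep their level if, on some interval about the origin, the law of $g$ is merely absolutely continuous with respect to $\mu$.

Indeed, after redefining $g$ outside that interval, its law has a density $w$ with respect to $\mu$. Relation (4.1) survives weighting by $w(g)$. For fixed $x$, $h_*^{1+s}Y_n^\perp(x/h_*)\to G(x)$ in probability, so $w(g)$ is a limit in mean of functions of $Y_n^\perp$. Under $\mu$, the variable $\Pi(Y_n)((-\infty,0])$ is uniform and independent of $Y_n^\perp$. It therefore remains uniform in the limit after weighting.

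This covers the logistic Gaussian prior $f\propto e^Z$ on $[-1,1]$, with $Z$ a fractional Brownian motion. There $f=\theta+\theta Z+O(|x|^{3s/2})$. Shifting $Z$ by a smooth nonnegative function supported in $(1/2,1)$ shows that $\theta$ has a density given $Z$ on $[-1/2,1/2]$. So the argument applies conditionally on $\theta$.

## 5. The Least Favorable Case

We now prove Theorem 3. Let $a>0$ be small; how small depends only on $s$.

For $j\ge0$, divide each half of $\{2^{-j-1}<|x|\le2^{-j}\}$ into $\lceil2^{aj}\rceil$ equal cells, said to be of level $j$. Let $(\phi_i)$ consist of the orthonormal Legendre polynomials of degree at most $d$ on all the cells, and let $j(i)$ be the level of $\phi_i$. With independent standard normal variables $N_i$, put

$$f_1=\sum_i\Big(\int\phi_i\,(p+g)+\tau_{j(i)}N_i\Big)\phi_i,\qquad\tau_j=2^{-j(s+1/2+2a)}.\tag{5.1}$$

Choose $h_0\le1$ with $8a_1'h_0\le1$. On $[-h_0,h_0]$ let $f^0$ be $f_1$ truncated to $[0,2a_1']$. Spread the remaining mass, which is at least $1/2$, uniformly on $[2,3]$.

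The projection in (5.1) reproduces $p$ and preserves the integral of $g$ over each cell. At level $j$, the normal terms are almost surely $O(2^{-j(s+a)})$. By (1.2), the truncation is inactive near the origin, and (1.1) holds with exponent $a/2$. So $f^0\in W(\mu,p)$ given $p$.

Let $p_*$ be $p$ with the coefficient of $x^i$ rounded down to a multiple of $n^ah_*^{s-i}$. These meshes tend to zero if $a<\alpha(s-d)$. Put $\theta_*=p_*(0)$. We compare the sample with the experiment in which one observes $p_*$ and

$$\mathcal Y(x)=\int_0^x(p+g)+\sqrt{\theta_*/n}\,B(x),\qquad -\infty<x<\infty.\tag{5.2}$$

**Lemma 4.** *From $(p_*,\mathcal Y)$ one can generate $n$ points whose joint law with $p$ is within $o(1)$, in total variation, of that of a sample from $f^0$.*

*Proof.* Let $J$ be the least integer with $\tau_J^2<a_1'/n$, and put $H=2^{-J}$. For large $n$ we have $h_*\le H\le h_*n^{4a}$. Divide $[-H,H]$ into $K=\lceil n^{\min(\alpha,\gamma)/2}\rceil$ equal intervals $I$.

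The variable $\int\phi_i\,d\mathcal Y$ is $\int\phi_i(p+g)$ plus normal noise of variance $\theta_*/n$. For $j(i)<J$, add independent noise to raise this variance to $\tau_{j(i)}^2$. This produces $f_1$ itself outside $[-H,H]$.

For $j(i)\ge J$, add $\tau_{j(i)}N_i$. Complete these $\phi_i$ to an orthonormal basis of $L^2[-H,H]$, and give each new coordinate pure noise of variance $\theta_*/n$. This produces $f_1$ in white noise on $[-H,H]$. In particular we obtain variables $Z_I$ which, given $(p,g,f_1)$, are independent and normal, with means $\nu_I=n\int_If_1$ and variances $\nu_*=n\theta_*|I|$.

Round each $Z_I$ to the nearest nonnegative integer, and place that many independent points in $I$ with density proportional to $p_*$. Draw the remaining points from $f^0$ conditioned to lie outside $[-H,H]$, computing the mass of $[2,3]$ with $\int_{-H}^Hp_*$ in place of $\int_{-H}^Hf^0$. Put all the points in random order. If more than $n$ points were placed, proceed arbitrarily.

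We estimate the errors. At level $j$, the function $f_1-p$ has $O(2^{aj})$ polynomial pieces and is $O(2^{-js}j^{2/\delta})$. So, with probability tending to one, $f^0=f_1$ on $[-H,H]$, and there the supremum and the total variation of $f^0-p_*$ are at most

$$V=n^{-\gamma+Ca}.$$

Here and below in exponents, $C$ depends only on $s$. On this event there are four errors.

(i) The part of a true sample in $[-H,H]$ is within $O(H)$ of a Poisson process with intensity $nf^0$. This is because the binomial law with success probability $q$ is within $q$ of the Poisson law with the same mean [10].

(ii) Replace $f^0$ on each $I$ by the multiple of $p_*$ with the same integral. The squared Hellinger distance between the two Poisson processes is $O(nHV^2/K)=O(n^{Ca}/K)$, since $\alpha+2\gamma=1$.

(iii) The Poisson law with mean $\nu$ is within $O(\nu^{-1/2})$, in total variation, of the rounded $N(\nu,\nu)$ law ([11], Chapter 7). The laws $N(\nu_I,\nu_I)$ and $N(\nu_I,\nu_*)$ are within $O(|\nu_I/\nu_*-1|)=O(H+V)$. Since $\nu_I\ge n^{2\gamma}/(CK)$, the sum over all $I$ is $O(K^{3/2}n^{-\gamma}+K(H+V))$.

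(iv) The ratio of the two densities used outside $[-H,H]$ is $1+O(HV)$. For at most $n$ points this gives a squared Hellinger distance $O(nH^2V^2)=O(n^{-\alpha+Ca})$.

All four errors tend to zero if $a$ is small. ∎

**Lemma 5.** *For any probability measures $S_n$ computed from $(p_*,\mathcal Y)$,*

$$\liminf E\|S_n^*-\delta_0\|^2\ge E\,D(1,\theta).$$

*Proof.* The value of $p_*$ specifies a box of coefficients. Replace the density of $p$ by its average on each box. As the boxes shrink, this changes the law by $o(1)$ in total variation. Put

$$Y(x)=h_*^{-1-s}\Big[\mathcal Y(h_*x)-\int_0^{h_*x}p\Big].$$

Given $p_*$, the process $Y$ has the law of $G+\sqrt{\theta_*}B$, while $p$ is uniform on its box and independent of $Y$. Define $\hat p(x)=p(x)+h_*^s(LY)'(x/h_*)$. Then $\mathcal Y$ is a function of $(\hat p,Y^\perp)$, and $n^\gamma(\theta-\hat p(0))=-\ell(Y)=\zeta$.

Each coefficient of $\hat p-p$ is $O_p(n^{-a})$ times the corresponding side of the box. So the law of $(p_*,\hat p,Y)$ is within $o(1)$, in total variation, of one under which $\hat p$ and $Y$ are independent given $p_*$.

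Let $S_n'$ be the image of $S_n$ under $z\mapsto n^\gamma(z-\hat p(0))$. It is determined by $(p_*,\hat p,Y^\perp)$ and the randomization, and $\|S_n^*-\delta_0\|=\|S_n'-\delta_\zeta\|$. By (2.1), the expected square is at least $ED(1,\theta_*)-o(1)$. The continuity of $D$ completes the proof. ∎

*Proof of Theorem 3.* By Lemmas 4 and 5, the true posterior satisfies $\liminf E\|R_n^*-\delta_0\|^2\ge ED(1,\theta)$. By (3.7), applied conditionally on $p$, we have $E\|Q_n(s)^*-\delta_0\|^2\to ED(1,\theta)$. As in (2.1),

$$E\|Q_n(s)^*-\delta_0\|^2=E\|Q_n(s)^*-R_n^*\|^2+E\|R_n^*-\delta_0\|^2 .$$

Hence $\|Q_n(s)^*-R_n^*\|\to0$ in probability, and $R_n^*$ converges in law to $\Pi_\theta$, with $\theta$ random. Together with (4.1), this gives (b).

For any estimator,

$$P\{|T_n-\theta|\le\rho_n\}\le E\sup_xR_n^*([x-r,x+r]).$$

The supremum is a bounded, upper semicontinuous function of the measure. So the upper limit of the right member is at most $E\Gamma_\theta(r)$. On the other hand, Theorem 1 and Fatou's lemma show that the lower limit of the coverage of $\varphi_n$ is at least $E\Gamma_\theta(r-)$. These two numbers are equal, because $\Gamma_\theta(r)=\Gamma_1(r\theta^{-\gamma})$, $\Gamma_1$ is monotone, and $\theta$ has a density. This proves (a).

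For (c), let $\mathcal E$ be the set of densities at which the lower limit is positive. An infinite sample determines $f$. By martingale convergence, the posterior probability of $\mathcal E$ therefore tends almost surely to the indicator of $\mathcal E$. Use $T_n$ when this probability exceeds $1/2$, and $\varphi_n$ otherwise. If $\mathcal E$ had positive probability, Fatou's lemma would show that this estimator violates (a). ∎

**Remark 5.** The bound on competitors cannot hold for every member of the class, since $f$ may have a jump far from the origin whose position reveals $\theta$. The normal terms in (5.1) erase information of this kind.

Suppose that some Hölder seminorm of $g$ on $[-1,1]$ has a finite moment of positive order, as it does for fractional Brownian motion. Then the argument for (1.2) bounds the oscillation of $g$ on each cell, and $f^0-p-g=O(|x|^{s+a'})$ pointwise for some $a'>0$. The least favorable remainder is then of exactly the kind allowed in [1].

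**Remark 6.** Much of the work since [1] has used the worst case over a smoothness class. The best rate was found in [12], and the best kernels in [13]. The minimax risk is known to within a small factor [14]; see [15] for recent bounds. When the order is unknown, the worst-case mean squared error must lose a logarithmic factor [16], [17]. Adaptation of rates under a probability criterion is studied in [18].

Confidence intervals cannot adapt uniformly [19]. They can adapt, up to logarithmic factors, under two-sided bounds on the bias [20]. Empirical Bayes credible sets have been analyzed within a one-parameter family of Gaussian priors [21].

Our results average over $g$ and so do not conflict with the negative ones. They show that, under each prior of the present kind, not knowing the prior costs neither a logarithm nor a constant factor. We know of no earlier procedure which attains the Bayes coverage probability at a point for all self-similar priors at once.

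## 6. Concluding Remarks

The estimator $\varphi_n$ uses only observations within $n^{-\alpha+o(1)}$ of the origin, yet it is efficient against competitors which use the whole sample. In the present setting, therefore, a window $n^{-\alpha'}$ with any $\alpha'<\alpha$ loses nothing.

We have proved no rate of convergence and no uniformity in $\mu$. The number $k$ grows far too slowly for the procedures to be used as they stand. Nor do the theorems determine the exact minimax coverage probability over a fixed smoothness class. They concern priors which satisfy Conditions A and B.
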